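# A Short Convergence Proof for an Inexact Hybrid Conjugate Gradient Method for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sabi'u et al. combined the Dai–Liao (DL) and extended Polak–Ribière–Polyak (PRP) parameters in a derivative-free conjugate gradient (CG) method for symmetric systems $F(x)=0$. This article gives a short, self-contained proof of their theorem that $\liminf\|\nabla f(x_k)\|=0$, where $f=\frac12\|F\|^2$. The hypotheses are theirs: a level set of $f$ is bounded, and the approximate gradients are values of a map with a bounded, uniformly positive definite Jacobian. The proof rests on one observation: in the limit of small steps, a direction that fails to be downhill makes a larger angle with the gradient line than its predecessor. The argument covers every choice of the convex parameter, and it avoids two unjustified steps of the original proof.

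**Keywords:** symmetric system; hybrid CG; approximate gradient; global convergence

**MSC:** 90C30; 90C26

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with a symmetric Jacobian $J$. The system

$$F(x)=0 \tag{1}$$

has the merit function $f=\frac12\|F\|^2$, whose gradient is $\nabla f=JF$. Li and Fukushima [1] approximated this gradient by a difference quotient of $F$, and they used a line search that permits summable increases of $f$.

Such a line search lets a CG method accept uphill directions. Zhou [2] exploited this to prove convergence of the unmodified PRP method, and Zhou and Shen [3] treated an inexact PRP method for (1). The mechanism is that the PRP parameter becomes negligible when the steps are small, so the direction approaches the negative gradient. The DL parameter [4] does not behave in this way. Its analysis usually relies on a descent condition or on restarts; see [5] for a recent account.

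Sabi'u et al. [6] took a convex combination of the DL and extended PRP parameters, with the constants proposed by Babaie-Kafaki and Ghanbari [7,8], and stated a global convergence theorem. Their proof invokes a lemma of Dennis and Moré [9], separates two cases, and bounds the directions by a geometric series. It then takes the CG correction to the negative gradient to vanish in the limit. The ratio of the series is not shown to be less than one, and no argument is given for the vanishing of the correction. Example 1 below shows that small steps do not make the correction small. We know of no other proof of the theorem.

Here the theorem is proved under the hypotheses of [6] (Assumption 1 below), with no case distinction and no outside result beyond calculus. The treatment of the line search and of the PRP term follows [1–3,6], and the bound on the DL term is the usual one from [4]. What we add is the angle comparison in Lemma 2, applied along a subsequence on which the angle approaches its upper limit. Related devices are classical: Powell [10] followed the angle between direction and gradient under exact line searches, and Dai et al. [11] squared the CG recursion to dispense with sufficient descent.

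Section 2 recalls the method and Section 3 contains the proof. Section 4 gives two examples, on which the proof does not depend, and Section 5 concludes.

## 2. The Optimal Hybrid CG Method

Write $F_k=F(x_k)$. The approximate gradient, formed with the latest step size, is

$$h_k=\frac{F(x_k+\gamma_{k-1}F_k)-F_k}{\gamma_{k-1}}. \tag{2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=h_{k+1}-h_k$. The directions are

$$d_0=-h_0,\qquad d_{k+1}=-h_{k+1}+\beta_kd_k,\qquad \beta_k=(1-\omega_k)\beta_k^{DL}+\omega_k\beta_k^{PRP}, \tag{3}$$

where $\omega_k\in[0,1]$ and

$$\beta_k^{DL}=\frac{h_{k+1}^T(y_k-t_ks_k)}{d_k^Ty_k},\qquad \beta_k^{PRP}=\frac{h_{k+1}^T(y_k+\zeta_kd_k)}{\|h_k\|^2},\qquad \zeta_k=\frac{d_k^Ty_k}{\|d_k\|^2}. \tag{4}$$

The constant $t_k$ is either of

$$t_k^1=\frac{\|y_k\|}{\|s_k\|},\qquad t_k^2=\frac{s_k^Ty_k}{\|s_k\|^2}+\frac{\|y_k\|}{\|s_k\|}. \tag{5}$$

The indices of these parameters are shifted by one from [6]. That paper offers two choices of $\omega_k$. The first solves $y_k^Td_{k+1}=-s_k^Th_{k+1}$, the second solves $y_k^Td_{k+1}=0$, and in both cases the solution is truncated to $[0,1]$. Our proof uses only $\omega_k\in[0,1]$.

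**Algorithm 1** (OHCG [6]).

- **Step 0:** Choose $x_0$, $\gamma_{-1}>0$, $\epsilon\ge0$, constants $\rho,\tau_1,\tau_2\in(0,1)$, and positive numbers $\xi_k$ with $\xi=\sum_k\xi_k<\infty$. Set $k=0$.
- **Step 1:** Stop if $\|F_k\|\le\epsilon$.
- **Step 2:** Form $d_k$ from (2)–(5).
- **Step 3:** Let $\gamma_k$ be the largest $\gamma\in\{1,\rho,\rho^2,\dots\}$ for which
$$f(x_k+\gamma d_k)-f(x_k)\le-\tau_1\|\gamma F_k\|^2-\tau_2\|\gamma d_k\|^2+\xi_kf(x_k). \tag{6}$$
- **Step 4:** Set $x_{k+1}=x_k+\gamma_kd_k$, increase $k$ by one, and return to Step 1.

As in [6], the analysis concerns an infinite sequence generated by the algorithm. In particular, the denominators in (4) and (5) are nonzero.

## 3. Global Convergence

Define the level set $\chi=\{x: f(x)\le e^{\xi}f(x_0)\}$.

**Assumption 1.**

1. The set $\chi$ is bounded.
2. The approximate gradients are the values $h_k=h(x_k)$ of a map $h$ whose Jacobian is bounded and symmetric positive definite on an open neighborhood $W$ of $\chi$. That is, for some $q\ge q_2>0$,
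$$\|\nabla h(x)\|\le q,\qquad g^T\nabla h(x)g\ge q_2\|g\|^2\qquad (x\in W,\ g\in\mathbb R^n).$$

This is the assumption of [6]. We have written out the identity $h_k=h(x_k)$, which is used there to derive inequalities (44) and (45), reproduced as (7) below. Example 2 shows that the identity matters.

**Lemma 1.** *Under Assumption 1, every $x_k$ lies in $\chi$, and $\gamma_kF_k\to0$ and $s_k\to0$. Moreover, for all large $k$,*

$$\|y_k\|\le q\|s_k\|,\qquad s_k^Ty_k\ge q_2\|s_k\|^2. \tag{7}$$

**Proof.** By (6), $f(x_{k+1})\le e^{\xi_k}f(x_k)$, so $x_k\in\chi$. Summing (6) gives

$$\sum_k\left(\tau_1\|\gamma_kF_k\|^2+\tau_2\|s_k\|^2\right)\le(1+\xi e^{\xi})f(x_0),$$

which proves the two limits. Since $\chi$ is compact, the segment $[x_k,x_{k+1}]$ lies in $W$ for large $k$, and the mean value theorem gives (7). ∎

For nonzero vectors $a$ and $b$, let $\sigma(a,b)\in[0,1]$ be the sine of the angle between them. Thus $\|b\|\,\sigma(a,b)$ is the distance from $b$ to the line $\mathbb Ra$.

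**Lemma 2.** *Let $a\ne0$, $\|u\|=1$ and $w^Tu\le0$, and put $d=-a+(w^Ta)u$. If $a^Td\ge0$, then $d\ne0$ and $\sigma(a,d)>\sigma(a,u)$.*

**Proof.** With $\lambda=w^Ta$, the hypothesis $a^Td\ge0$ reads $\lambda\,a^Tu\ge\|a\|^2$. If $a=\mu u$, the left side would be $\mu^2w^Tu\le0$. Hence $a$ and $u$ are linearly independent, so $d\ne0$ and $\sigma(a,u)>0$. Also,

$$\|d\|^2=\lambda^2-2\lambda\,a^Tu+\|a\|^2<\lambda^2 .$$

The vectors $d$ and $\lambda u$ are equally far from $\mathbb Ra$, so $\|d\|\,\sigma(a,d)=|\lambda|\,\sigma(a,u)$. The claim follows. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, with either choice in (5) and any $\omega_k\in[0,1]$. Then*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0 .$$

**Proof.** Suppose not, and consider only large $k$. Then $\nabla f(x_k)=J(x_k)F_k$ stays away from zero. So does $F_k$, because $J$ is bounded on $\chi$, and therefore $\gamma_k\to0$ by Lemma 1. Since $J$ is uniformly continuous on bounded sets,

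$$h_k-\nabla f(x_k)=\int_0^1\big(J(x_k+l\gamma_{k-1}F_k)-J(x_k)\big)F_k\,dl\to0. \tag{8}$$

Thus $h_k$ is bounded and stays away from zero. Lemma 1 also gives $y_k\to0$.

*The directions are bounded.* With $u_k=d_k/\|d_k\|$ and $v_k=y_k/\|s_k\|$, the recursion (3) becomes

$$d_{k+1}=-h_{k+1}+(w_k^Th_{k+1})u_k+\omega_k\beta_k^{PRP}d_k,\qquad w_k=(1-\omega_k)\frac{v_k-t_ku_k}{u_k^Tv_k}. \tag{9}$$

By (5) and (7), $q_2\le u_k^Tv_k\le\|v_k\|\le t_k\le2q$. Hence $w_k$ is bounded and $w_k^Tu_k\le0$. By (4),

$$|\beta_k^{PRP}|\le\frac{2\|h_{k+1}\|\,\|y_k\|}{\|h_k\|^2}\to0 .$$

So $\|d_{k+1}\|\le C+\frac12\|d_k\|$ for a constant $C$, and $d_k$ is bounded.

*The directions are not downhill in the limit.* Since $\gamma_k<1$, the trial step $\gamma_k'=\gamma_k/\rho$ violates (6). By the mean value theorem, some $z_k\in[x_k,x_k+\gamma_k'd_k]$ satisfies

$$\nabla f(z_k)^Td_k>-\gamma_k'\left(\tau_1\|F_k\|^2+\tau_2\|d_k\|^2\right).$$

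The right side tends to zero. Since $z_k-x_k\to0$, uniform continuity and (8) give $\nabla f(z_k)-h_k\to0$. Therefore

$$\liminf_{k\to\infty}h_k^Td_k\ge0. \tag{10}$$

*The angle exceeds its upper limit.* Let $\sigma^*=\limsup_k\sigma(h_k,d_k)$. Choose a subsequence along which $\sigma(h_k,d_k)\to\sigma^*$ and $(h_k,u_k,w_k)$ converges, say to $(a,u,w)$. Then $a\neq0$, $\|u\|=1$, $w^Tu\le0$ and $\sigma(a,u)=\sigma^*$. Along this subsequence $h_{k+1}=h_k+y_k\to a$, and (9) gives

$$d_{k+1}\to d=-a+(w^Ta)u .$$

By (10), $a^Td\ge0$. Lemma 2 now yields $\sigma(h_{k+1},d_{k+1})\to\sigma(a,d)>\sigma^*$, contradicting the definition of $\sigma^*$. ∎

**Remark 1.** Part 2 of Assumption 1 enters only through (7), so the theorem holds whenever $\chi$ is bounded and (7) holds for large $k$. Neither the symmetry of $\nabla h$ nor Lipschitz continuity of $\nabla f$ is used.

## 4. Numerical Examples

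**Example 1** (small steps can produce uphill directions). Let $F(x)=Ax$, where $A$ is the positive definite square root of $\left(\begin{smallmatrix}9&40\\40&200\end{smallmatrix}\right)$. Then $h(x)=\nabla f(x)=A^2x$, and Assumption 1 holds.

Consider one update with $d_k=(1,0)^T$ and $h_{k+1}=(1,2)^T$. Here $y_k=\gamma_k(9,40)^T$ and $t_k^1=41$, so $\beta_k^{DL}=16/3$ for every $\gamma_k$. The second choice of $\omega_k$ aims at $\beta_k=89/9$, while $\beta_k^{PRP}=O(\gamma_k)$. For all small $\gamma_k$ it therefore gives $\omega_k=0$, and

$$d_{k+1}=(13/3,\,-2)^T,\qquad \nabla f(x_{k+1})^Td_{k+1}=1/3>0 .$$

**Example 2** (the role of $h_k=h(x_k)$). The quotient (2) depends on $\gamma_{k-1}$, so for nonlinear $F$ the identity $h_k=h(x_k)$ is a real restriction. One might hope to assume only uniform Jacobian bounds for the maps

$$H_\gamma(x)=\frac{F(x+\gamma F(x))-F(x)}{\gamma},\qquad 0<\gamma\le1 .$$

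The conclusion is false under that hypothesis. Take $n=1$ and $F(x)=1+x^2$. Then $H_\gamma=2xF+\gamma F^2$, and $1\le H_\gamma'\le6$ on $W=(-\frac12,\frac12)$. Use $t_k^1$ and the first choice of $\omega_k$, with

$$x_0=\tfrac18,\qquad\gamma_{-1}=0.01,\qquad\rho=\tfrac14,\qquad\tau_1=\tau_2=\tfrac12,\qquad\epsilon<1 .$$

We prescribe $\gamma_k=4^{-k-1}$, and afterwards choose $\xi_k$ so that Step 3 returns these values.

Whenever $s_ky_k<0$ and $h_k,h_{k+1}>0$, we have $\beta_k^{PRP}d_k<0$ and $\beta_k^{DL}d_k=2h_{k+1}$. The first choice of $\omega_k$ then gives

$$d_{k+1}=h_{k+1}\min\{1,|s_k/y_k|\}\in(0,h_{k+1}]. \tag{11}$$

This applies at $k=0$, since $x_1\approx0.059$, $h_0\approx0.264$ and $h_1\approx0.370$.

Suppose that $0<d_j<1$ for $1\le j\le k$. Then $x_1\le x_k<x_{k+1}<x_1+\frac1{12}<0.15$. On $[0,0.15]$ we have $0<H_\gamma<1$ and $H_\gamma'<3$ for $\gamma\le\frac14$. Hence

$$y_k=H_{\gamma_k}(x_{k+1})-H_{\gamma_k}(x_k)-3\gamma_kF_k^2<3\gamma_kd_k-3\gamma_k<0,$$

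and (11) gives $0<d_{k+1}<1$. By induction, $x_k\geq x_1$ and so $f'(x_k)>0.1$ for all $k\ge1$.

Finally, (6) reads $\varphi_k(\gamma)\le\xi_kf(x_k)$, where

$$\varphi_k(\gamma)=f(x_k+\gamma d_k)-f(x_k)+\tfrac12\gamma^2(F_k^2+d_k^2).$$

One finds $\varphi_0(\gamma_0)\approx0.022$, and the bounds above give $0<\varphi_k(\gamma_k)<\gamma_k/2$ for $k\ge1$. Set $\xi_k=\varphi_k(\gamma_k)/f(x_k)$. Since $\varphi_k$ is convex and $\varphi_k(0)=0$, Step 3 accepts $\gamma_k$ and rejects every larger step. Since $f\ge\frac12$, we have $\xi<0.14$, and hence $\chi\subset W$.

## 5. Conclusions

The convergence theorem for the hybrid method of [6] holds under the level-set and Jacobian hypotheses made there, for every convex parameter in $[0,1]$. The directions need not be downhill, and the DL correction need not be small. If the gradients stayed away from zero, the angle between the direction and the gradient line would have to exceed its own upper limit. Example 2 shows that Jacobian bounds for each fixed difference parameter cannot replace the hypothesis on $h$.
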